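# Lower Bounds for Stateless and Greedy-Enabled Deterministic Scheduling with Release Times

Claude

*Autonomous unpublished manuscript*

## Abstract

Haeupler, Patel, Roeyskoe, Stein and Zuzic showed that packets whose paths come from a known polynomial-size set can be scheduled deterministically and locally in $\tilde O(C+D)$ steps, where $C$ is the congestion and $D$ the dilation. One version of their scheduler is stateless. The other uses one bit per packet and is greedy-enabled, meaning that it tolerates adversarial forward moves. Both assume that all packets start together. We show that neither version can do without this assumption:

> *If packets are released over time, a deterministic local scheduler that is stateless, or is greedy-enabled with a constant number of bits per packet, can be forced to delay a packet by a polynomial factor, even on a known polynomial-size path set.*

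Suppose the scheduler knows a bound $N\ge C,D$ but not $C$ itself, and compare the largest packet latency with $C+D$. If neither packets nor edges hold state, the best ratio is $\tilde\Theta(\sqrt N)$. For greedy-enabled schedulers with $b$ bits per packet, the ratio is $\Omega(N^{1/2^b})$ on networks of size $N^{O(2^b)}$, even if edges have unlimited memory. One more bit suffices to match this bound up to polylogarithmic factors in the network size $n$. Hence $\Theta(\log\log n)$ bits are necessary and sufficient for a deterministic greedy-enabled scheduler to have a polylogarithmic ratio.

## 1 Introduction

In packet scheduling, every packet follows a given path and every edge forwards at most one packet per step. Any rule that never leaves an edge needlessly idle delivers each packet within $CD$ steps. Random delays reduce this to $\tilde O(C+D)$ [10].

Haeupler, Patel, Roeyskoe, Stein and Zuzic [8] removed the randomness when the paths come from a known **domain** of polynomial size. Their scheduler needs almost no state. It is either **stateless**, or it keeps one bit per packet and is **greedy-enabled**. One motivation they give is protection against denial of service by an attacker who knows the forwarding rules.

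In their model all packets are present at step 0. A real attacker also chooses *when* to send. This paper determines what happens to the two schedulers' guarantees in that case.

We give each packet a release time and measure its **latency** from that time. The **overhead up to $N$** of an algorithm is the worst ratio of a latency to $C+D$, over instances with $C,D\le N$. Congestion counts all packets of the instance, whenever they are released, which makes the benchmark generous to the algorithm. The algorithm knows the domain, $N$ and the global time. As in [8], it is not told $C$.

Our first result concerns the stateless model of [8], in which an edge decides from the time and its current queue alone.

**Theorem 1.1.** *For all $C,D\ge2$ there is a network with $n=\mathrm{poly}(CD)$ edges and a domain of at most $n^2$ paths of length $D$ on which every deterministic, local, stateless algorithm satisfies at least one of the following.*

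1. *Some packet has latency at least $C+D$ although it is alone in the network.*
2. *In some instance of congestion at most $C$, some packet has latency at least $CD$.*

A work-conserving algorithm never delays a lone packet. On this domain, every deterministic stateless work-conserving rule therefore has worst-case latency exactly $CD$. Idling helps, and we determine by how much.

**Theorem 1.2.** *For every $N\ge4$ there is a domain with $n=\mathrm{poly}(N)$ edges and at most $n^2$ paths on which every deterministic, local, stateless algorithm has overhead at least $\sqrt N/2$ up to $N$. On every polynomial domain, some such algorithm has overhead $\tilde O(\sqrt N)$.*

For greedy-enabled algorithms we obtain a trade-off for every number of packet states.

**Theorem 1.3.**

1. *For $s\ge1$ and $N\ge6^s$ there is a domain with $n\le N^{16s}$ edges and at most $n^2$ paths on which every deterministic, local, greedy-enabled algorithm with $s$ packet states has overhead at least $N^{1/s}/18$ up to $N$. This holds even if edges have unlimited memory.*
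2. *For $h\ge1$, every polynomial domain has a deterministic, local, greedy-enabled algorithm with $2h-1$ packet states, no edge memory, and overhead $\tilde O(N^{1/h})$ up to $N$.*

So the one-bit model of [8] has overhead $\Omega(\sqrt N)$. In general, $b$ bits force overhead $\Omega(N^{1/2^b})$, and $b+1$ bits achieve $\tilde O(N^{1/2^b})$.

**Corollary 1.4.** *For deterministic, local, greedy-enabled algorithms to have overhead $\mathrm{poly}(\log n)$ up to $n$ on all polynomial domains with $n$ edges, $(\frac12-o(1))\log\log n$ bits per packet are necessary and $\log\log n+O(1)$ bits suffice.*

**Consequences for derandomization.** With shared randomness, a stateless greedy-enabled algorithm has overhead $O(\log^2n)$ on simple paths, provided the packet set is chosen independently of the random bits (Proposition A.1). Release times thus separate deterministic from randomized scheduling by a polynomial factor on polynomial domains. Our lower bounds apply to every fixed random string. So the guarantee of [8] against an adversary who sees the random bits does not extend to release times either.

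**Consequences for denial of service.** The attack needs no sustained load. Each path is used at most once, packet identifiers are fixed in advance, and no edge carries more than $C$ packets in total.

**Scope.** The lower bounds concern maximum latency on given paths. They do not apply to the routing tables of [8], which may send packets backwards. Some restriction on the model is necessary: if edges have memory and there are no adversarial forward moves, polylogarithmic overhead needs no packet state (Proposition A.2). We leave open the case of a few bits per packet with neither edge memory nor adversarial moves.

## 2 Preliminaries

We use the job-shop language of [8]: edges are **machines**, packets are **jobs**, and paths are **sequences** of machines. Logarithms have base 2, and $\tilde O$ hides factors $\mathrm{poly}(\log n)$.

**Instances.** There are $n$ machines and a domain $\mathcal S$ of sequences. The domain is *polynomial* if the number and lengths of its sequences are $\mathrm{poly}(n)$. A job has a sequence from $\mathcal S$ and a unique, polynomially bounded identifier. An instance is a set of jobs with nonnegative integer release times. Its congestion $C$ is the largest number of occurrences of one machine in the jobs' sequences. Its dilation $D$ is the largest length of a job's sequence. We assume $N\le\mathrm{poly}(n)$.

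**Steps.** Step $t$ has three parts.

1. Each job with release time $t$ enters position 0 of its sequence, in state 0.
2. In the greedy-enabled model only, an adversary **pushes** any jobs any distance forward, without changing their states.
3. Each machine sees $t$ and its queue, which is the set of jobs at the machine together with their positions and states. It may rewrite these states, and it works on at most one job. That job is at its next position in step $t+1$.

The *start* of step $t$ is the moment between parts 1 and 2. A job **arrives** at a machine in the first step in which that machine sees it. Its latency is the number of steps in which some machine sees it. Against a deterministic algorithm the pushes can be listed in advance, so we regard them as part of the instance.

**State.** An algorithm has *$s$ states* if job states lie in $\{0,\dots,s-1\}$. A machine *with memory* also sees the history of its own queue. An algorithm is *stateless* if $s=1$ and machines have no memory. Both schedulers of [8] use machines without memory. Release times are not written on jobs, since they would be a $\Theta(\log n)$-bit state.

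**The offline optimum.** If no sequence repeats a machine, jobs released together have a schedule of length $O(C+D)$ [10]. Repeat this schedule periodically, and let each job use the first repetition that begins after its release. This gives latency $O(C+D)$ for any release times. Our lower bounds therefore also hold, up to a constant factor, for the competitive ratio against the optimal maximum latency.

**Simultaneous release.** Our upper bounds use the following result. The lower bounds are self-contained.

**Theorem 2.1** ([8], Theorem 3.1 and Section 5.2). *For every polynomial domain there are an integer $\Lambda=\mathrm{poly}(\log n)$ and deterministic local algorithms $A_0$ and $A_1$, without machine memory, that complete every polynomial-size instance released at step 0 within $\Lambda(C+D)$ steps. The algorithm $A_0$ is stateless. The algorithm $A_1$ is greedy-enabled and has two states.*

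## 3 Technical Contribution

Both lower bounds pick one job, the **victim**, and make it lose a contest at one machine after another. In a contest, many jobs arrive at a machine in the same step and in the same state. One of them has to wait for the others.

**Idea: almost every job can lose.** Among the jobs able to enter a contest, consider those that can never be made to lose it. If there were many, we could let them compete against each other, and one would lose. So they are few, and some job can be made to lose every contest it enters.

The difficulty is to supply the opponents. After a loss, the algorithm may mark the victim by its state. Even a stateless algorithm can mark it, by forwarding it at a time at which lone jobs never travel. Opponents then need the same mark. Giving each of them a history like the victim's would require exponentially many jobs. We show instead that the victim's mark can be reproduced by a much smaller instance.

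### 3.1 Proof Overview: Stateless Algorithms

**Idea: replaying a queue.** Suppose lone jobs wait fewer than $C$ steps. During a contest among $C$ jobs there is then a step $t'$ in which the victim could have arrived alone. We choose opponents that could also have arrived alone in step $t'$.

The queue in step $t'$ can now be produced by newly released jobs, and a stateless machine cannot notice the difference. The victim's next arrival time is therefore reproducible with at most $C$ jobs, however many contests it has already lost.

### 3.2 Proof Overview: Algorithms with States

**Idea: one new state per time scale.** We use $s$ geometrically increasing contest sizes. Let $S_\ell(t)$ be the set of states that the victim can be given at time $t$ using the first $\ell$ sizes.

Hold the victim in a contest of size number $\ell$. If late in the contest its state lies in $S_{\ell-1}(t)$, then matching opponents are cheap, and we push it into another contest. A good algorithm cannot let this happen many times in a row. So there is a long interval throughout which $S_\ell(t)$ is strictly larger than $S_{\ell-1}(t)$.

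That interval is long enough to contain the whole argument for the next smaller size. After nesting $s$ intervals, we reach a time with $s+1$ distinct states.

## 4 Related Work

**Simultaneous release.** The closest work is [8], whose model we extend. Leighton, Maggs and Rao [10] proved an $\Omega(CD/\log C)$ lower bound for deterministic rules that ignore a packet's future route. Cidon, Kutten, Mansour and Peleg [7] gave bad instances for several natural greedy rules. The algorithms considered here may use whole paths, identifiers and a clock, and may idle. By Theorem 2.1, such algorithms have polylogarithmic overhead on polynomial domains when all packets start together.

**Packets arriving over time.** Adversarial queueing theory [4, 1] studies delay under sustained traffic. Andrews, Fernández, Goel and Zhang [2] gave a deterministic distributed protocol whose delay is polynomial in the network size and the traffic parameters. It collects packets in batches and assigns them deadlines. Weinard [12] showed that priority rules which use no timing information can have exponentially large queues. That result is closest to ours in spirit, but it does not cover algorithms with a clock or with rewritable states.

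Mittal, Agarwal, Ratnasamy and Shenker [11] ask which header information is needed to replay a given schedule. Boyar et al. [5] study maximum flow time on a line. We know of no earlier trade-off between the number of packet states and the latency of deterministic scheduling on polynomial domains.

**Techniques.** The symmetry argument in Lemma 5.3 resembles the tournament argument of Ko [9], and its colouring step is due to de Bruijn and Erdős [6]. Our upper bounds combine batching, as in [2], with Theorem 2.1. The levels in Section 6.2 follow the pattern of the logarithmic method of Bentley and Saxe [3].

## 5 Lower Bounds

### 5.1 The Line Domain and Contests

Let $D\ge2$ and let $q\ge D$ be prime. The machines are the $n=Dq$ pairs $(i,x)$ with $0\le i<D$ and $x\in\mathbb F_q$. We call $i$ the **layer**. A **line** $j=(x,z)\in\mathbb F_q^2$ is the sequence
$$j_i=(i,\;x+iz),\qquad i=0,\dots,D-1.$$
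The domain consists of all $q^2$ lines. Two distinct lines share at most one machine. As a network, this is a directed path with $q$ parallel edges at each of its $D$ hops.

We fix one job for each line, with an identifier in $\{1,\dots,q^2\}$, and identify the job with its line. A job **avoids** a set $F$ of machines if it uses none of them. We write $M(I)$ for the set of machines used by the jobs of an instance $I$.

Fix a deterministic local algorithm. The first lemma lets us prepare opponents independently.

**Lemma 5.1 (Gluing).** *Let $P_1,\dots,P_g$ be instances, no two of which share a machine other than $m$. Suppose that in each of them exactly one job uses $m$, and that this job arrives at $m$ in step $t$. Then, in the union of the instances, these $g$ jobs arrive at $m$ in step $t$ in the same states as before, and $m$ never sees another job. The congestion of the union is the maximum of $g$ and the congestions of the parts.*

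*Proof.* The parts have no job in common, because $D\ge2$. Each machine other than $m$ sees jobs from only one part. By induction on time, each part runs as it does alone until the machines act in step $t$, and the queue of $m$ is empty before step $t$. The other claims are immediate. ∎

**Definition 5.2.** A **contest** of size $g$ at machine $m$ consists of a set $X$ of lines through $m$, called its *entrants*, and a map that assigns to each $g$-element set $Y\subseteq X$ a member $\mathrm{last}(Y)\in Y$.

**Lemma 5.3 (Victim).** *Suppose we are given at most $K$ contests at each machine, each of size at most $g$, and that $q\ge DKg(2f+1)$. Then some line $v$ has the following property. Take any of these contests that has $v$ as an entrant, say at machine $m$. For every set $F$ of at most $f$ machines with $m\notin F$, there is a set $Y$ of entrants such that $\mathrm{last}(Y)=v$ and all lines of $Y\setminus\{v\}$ avoid $F$.*

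*Proof.* Fix one contest, at machine $m$. Call an entrant $j$ *protected* if the property fails for $j$ in this contest, and let $F_j$ be a set for which it fails. Join two distinct protected lines $j,j'$ by an edge if $j'$ meets $F_j$ or $j$ meets $F_{j'}$.

A machine other than $m$ lies on at most one line through $m$. So each $F_j$ accounts for at most $f$ edges. Every subgraph therefore has a vertex of degree at most $2f$, and the graph is $(2f+1)$-colourable.

Suppose there are at least $g(2f+1)$ protected lines. Then there is an independent set $Y$ of the contest's size. For $j=\mathrm{last}(Y)$, all other lines of $Y$ avoid $F_j$. This contradicts the choice of $F_j$.

Summing over all contests, fewer than $Dq\cdot Kg(2f+1)\le q^2$ lines are protected anywhere. Let $v$ be any other line. ∎

### 5.2 Stateless Algorithms

We prove Theorem 1.1. There are no pushes in this subsection. Set
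$$H=2CD,\qquad f=C^2D^2,\qquad f^*=(DH+1)f,$$
and use the line domain with a prime $q$ between $(CD)^9$ and $2(CD)^9$. Fix a stateless algorithm for which the first alternative of the theorem fails. A lone job then waits at most $C-1$ steps in total, whatever its release time.

Call $(j,i,t)$ a **lone arrival** if, for some release time, job $j$ running alone arrives at $j_i$ in step $t$. Releasing $j$ at time $t-i$ shows:
$$\text{for all } j,\ i \text{ and } t\ge D,\text{ there is a lone arrival }(j,i,t')\text{ with }t\le t'\le t+C-1. \tag{1}$$

**Definition 5.4.** A **script** for $(j,i,t)$ is an instance in which $j$ arrives at $j_i$ in step $t$, and which has at most $C-1$ other jobs, called *helpers*. All helpers must pass through $j_{i-1}$, and there are none if $i=0$.

The triple $(j,i,t)$ is **reproducible** if, for every set $F$ of at most $f$ machines that $j$ avoids, it has a script whose helpers avoid $F$.

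A script has congestion at most $C$, and its helpers meet $j$ only at $j_{i-1}$. Every triple $(j,0,t)$ is reproducible, by releasing $j$ at time $t$.

**The contests.** For each machine $m$, say in layer $i$, and all $0\le t,t'<H$, define a contest $(m,t,t')$ of size $C$. Its entrants are the lines $j$ through $m$ such that $(j,i,t)$ is reproducible and $(j,i,t')$ is a lone arrival.

To define $\mathrm{last}(Y)$, give $m$ the queue $Y$ in step $t$, with no later arrivals. In steps $t,\dots,t+C-2$ the machine works on at most $C-1$ jobs. Let $\mathrm{last}(Y)$ be a job of $Y$ on which it does not work in these steps.

We have $DH^2C(2f^*+1)\le20C^6D^7\le q$. So Lemma 5.3, with $f^*$ in place of $f$, gives a victim $v$.

For every triple $(v,i,t)$ with $i<D$ and $t<H$ that is not reproducible, fix a set $F$ that shows this. Let $F^*$ be the union of these sets. Then $|F^*|\le DHf$, the line $v$ avoids $F^*$, and
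$$\text{if }t<H\text{ and }(v,i,t)\text{ has a script whose helpers avoid }F^*,\text{ then }(v,i,t)\text{ is reproducible.}\tag{2}$$

*Proof of Theorem 1.1.* We construct instances $I_0,I_1,\dots$, in all of which $v$ is released at time $D$. We stop as soon as $v$ has latency at least $CD$. Until then we maintain the following.

- (a) $I_i$ has congestion at most $C$ and at most $1+iC(C-1)$ jobs.
- (b) No job of $I_i$ other than $v$ uses any of $v_i,\dots,v_{D-1}$.
- (c) In $I_i$, job $v$ arrives at $v_i$ in a step $t_i$ with $D+iC\le t_i<D+CD$.
- (d) The triple $(v,i,t_i)$ is reproducible.

These hold for $I_0=\{v\}$ with $t_0=D$. Every instance in the construction has at most $C^2D$ jobs, and so uses at most $f$ machines.

*Adding a contest.* Given $I_i$, put $m=v_i$. By (1) there is a lone arrival $(v,i,t')$ with $t_i\le t'\le t_i+C-1<H$. By (d), $v$ is an entrant of the contest $(m,t_i,t')$. Choose a set $Y$ of entrants with $\mathrm{last}(Y)=v$ whose other lines avoid
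$$F^*\cup\big(M(I_i)\setminus\{m\}\big).$$
This is possible because the displayed set has at most $f^*$ machines and does not contain $m$.

Process the lines $y\in Y\setminus\{v\}$ in turn. Let $U$ be the set of machines used by $I_i$, by $Y$, and by the scripts chosen so far. Since $(y,i,t_i)$ is reproducible, it has a script $P_y$ whose helpers avoid all machines of $U$ that are not on $y$. These helpers meet $y$ only at $y_{i-1}$, so they also avoid $m$.

No two of the instances $I_i$ and $P_y$ share a machine other than $m$, and in each exactly one job uses $m$. Let $I_{i+1}$ be their union. It satisfies (a) and (b). By Lemma 5.1, the queue of $m$ in step $t_i$ is $Y$, and nothing arrives later.

Hence $m$ does not work on $v$ before step $t_i+C-1$. Let $t_{i+1}$ be the step after the one in which it does, or $\infty$ if it never does. Then $t_{i+1}\ge t_i+C$.

If $t_{i+1}\ge D+CD$, the latency of $v$ is at least $CD$ and we stop. This happens at the latest for $i=D-1$. Otherwise $i+1<D$ and (c) holds, and it remains to prove (d).

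*Replaying the queue.* Let $Z\subseteq Y$ be the queue of $m$ in step $t'$ of $I_{i+1}$. It contains $v$, because $t'\le t_i+C-1$. For every $j\in Z$, the triple $(j,i,t')$ is a lone arrival. Let $P$ consist of the jobs of $Z$, each released so that it would arrive at $m$ in step $t'$ if it ran alone.

These lines share only $m$. By Lemma 5.1, the queue of $m$ in step $t'$ of $P$ is also $Z$. The algorithm is stateless and no further jobs arrive in either instance. So from step $t'$ on, $m$ acts identically in $P$ and in $I_{i+1}$.

Thus $P$ is a script for $(v,i+1,t_{i+1})$. Its helpers lie in $Y\setminus\{v\}$, so they avoid $F^*$. Now (2) gives (d). ∎

*Proof of the lower bound in Theorem 1.2.* Apply Theorem 1.1 with $C=N$ and $D=\lceil\sqrt N\rceil$. A lone job has congestion 1, so the first alternative gives overhead at least $(N+D)/(1+D)\ge\sqrt N/2$. The second gives overhead at least $ND/(N+D)\ge\sqrt N/2$. ∎

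### 5.3 Greedy-Enabled Algorithms with $s$ States

We prove the first part of Theorem 1.3. Machines may now have memory. Set
$$R=\lfloor N^{1/s}/3\rfloor\ge2,\qquad D=sR,\qquad w_\ell=D(2R)^{\ell-1},\qquad H=w_{s+1},\qquad f_\ell=H^{3s-2\ell}.$$
Since $s(2/3)^s\le1$, we have $2w_s=s(2R)^s\le N$. Also $4D\le H\le N^2$. For $1\le\ell\le s$ we have $f_\ell\ge H^\ell$, and therefore
$$sHf_\ell+DH^\ell\le f_{\ell-1}.\tag{3}$$

Use the line domain with a prime $q$ between $H^{3s+4}$ and $2H^{3s+4}$. Then $n\le H^{3s+5}\le N^{16s}$. For $1\le\ell\le s$, **block** $\ell$ consists of the layers $(\ell-1)R,\dots,\ell R-1$. Fix a greedy-enabled algorithm with $s$ states.

**Definition 5.5.** The **level-0 script** for $(j,t,0)$ consists of the job $j$ alone, released at time $t$. For $1\le\ell\le s$, a **level-$\ell$ script** for $(j,t,\sigma)$ is an instance, with pushes only before step $t$, such that:

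- at the start of step $t$, job $j$ is in one of the first $\ell$ blocks and has state $\sigma$;
- the other jobs, called *helpers*, meet $j$ only in the first $\ell$ blocks;
- the congestion is at most $2w_\ell$, and there are at most $H^\ell$ jobs.

Let $S_\ell(j,t)$ be the set of states $\sigma$ with the following property. For every set $F$ of at most $f_\ell$ machines that $j$ avoids, $(j,t,\sigma)$ has a level-$\ell$ script whose helpers avoid $F$.

A script of one level is also a script of the next level, and $f_\ell$ decreases with $\ell$. Hence
$$\{0\}=S_0(j,t)\subseteq S_1(j,t)\subseteq\dots\subseteq S_s(j,t).\tag{4}$$

**The contests.** For each machine $m$, say in block $\ell$, each $0\le t<H$ and each state $\sigma$, define a contest $(m,t,\sigma)$ of size $2w_\ell$. Its entrants are the lines $j$ through $m$ with $\sigma\in S_{\ell-1}(j,t)$.

To define $\mathrm{last}(Y)$, let the queue of $m$ be empty before step $t$. Let the jobs of $Y$ arrive in step $t$, all in state $\sigma$, with no later arrivals or pushes. This determines the behaviour of $m$, even if it has memory. Let $\mathrm{last}(Y)$ be a job of $Y$ on which $m$ does not work in steps $t,\dots,t+2w_\ell-2$.

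There are $sH$ contests at each machine, each of size at most $H$, and $D\cdot sH\cdot H(2f_0+1)\le H^{3s+4}\le q$. So Lemma 5.3, with $f=f_0$, gives a victim $v$. In what follows, an *interval* is a set of consecutive steps.

**Lemma 5.6 (One new state per scale).** *Suppose the overhead up to $N$ is less than $R/3$, and let $1\le\ell\le s$. Every interval of length $w_{\ell+1}$ in $[0,H)$ contains an interval $W$ of length $w_\ell$ such that*
$$S_{\ell-1}(v,t)\subsetneq S_\ell(v,t)\qquad\text{for all }t\in W.$$

*Proof.* Write $w=w_\ell$ and let the given interval be $[a,a+2Rw)$. Suppose that it contains no such $W$.

For each $t<H$ and each state $\sigma\notin S_\ell(v,t)$, fix a set $F$ that shows this. Let $F^*$ be the union of these sets. Then $|F^*|\le sHf_\ell$, the line $v$ avoids $F^*$, and
$$\text{if }t<H\text{ and }(v,t,\sigma)\text{ has a level-}\ell\text{ script whose helpers avoid }F^*,\text{ then }\sigma\in S_\ell(v,t).\tag{5}$$

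Let $m_1,\dots,m_R$ be the machines of $v$ in block $\ell$, in order. For $i=0,\dots,R$ we construct an instance $I_i$, a step $t_i$ and a state $\sigma_i$ with the following properties.

- (a) $I_i$ has congestion at most $2w$, at most $1+i(2w-1)H^{\ell-1}$ jobs, and pushes only before step $t_i$.
- (b) The jobs other than $v$ avoid $F^*$, and they meet $v$ only in $m_1,\dots,m_i$.
- (c) Job $v$ is released at time $a$, and $a+iw\le t_i\le a+2iw$.
- (d) At the start of step $t_i$, job $v$ has state $\sigma_i\in S_{\ell-1}(v,t_i)$. If $i\ge1$, it is then at $m_i$.

Start with $I_0=\{v\}$, $t_0=a$ and $\sigma_0=0$. Since $2Rw\le H$, every instance in the construction has at most $H^\ell$ jobs. By (3), its machines together with $F^*$ number at most $f_{\ell-1}\le f_0$. This bounds all the sets to be avoided below.

*Adding a contest.* Let $i<R$ and put $m=m_{i+1}$. By (d), $v$ is an entrant of $(m,t_i,\sigma_i)$. Choose a set $Y$ of entrants with $\mathrm{last}(Y)=v$ whose other lines avoid $F^*\cup(M(I_i)\setminus\{m\})$.

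Process the lines $y\in Y\setminus\{v\}$ in turn. Let $U$ consist of $F^*$ and the machines used by $I_i$, by $Y$, and by the scripts chosen so far. Since $\sigma_i\in S_{\ell-1}(y,t_i)$, there is a level-$(\ell-1)$ script $P_y$ for $(y,t_i,\sigma_i)$ whose helpers avoid all machines of $U$ that are not on $y$. These helpers avoid $F^*$, because no machine of $F^*$ is on $y$. They avoid $m$, because they meet $y$ only before block $\ell$.

So no two of the instances $I_i$ and $P_y$ share a machine other than $m$, and in each exactly one job uses $m$. At the start of step $t_i$, that job is either newly released or in a layer before that of $m$. Push it to $m$ in step $t_i$, and let $I_{i+1}$ be the union of the resulting instances.

By Lemma 5.1, the jobs of $Y$ arrive at $m$ in step $t_i$, all in state $\sigma_i$, and $m$ sees no other job. Thus $v$ is still at $m$ at the start of every step in
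$$W=[t_i+w,\;t_i+2w)\subseteq[a,\;a+2Rw).$$

*Choosing the next step.* For $t\in W$, let $\sigma(t)$ be the state of $v$ at the start of step $t$. The instance $I_{i+1}$ is a level-$\ell$ script for $(v,t,\sigma(t))$ whose helpers avoid $F^*$. By (5), $\sigma(t)\in S_\ell(v,t)$.

By our supposition, some $t\in W$ has $S_\ell(v,t)=S_{\ell-1}(v,t)$. Set $t_{i+1}=t$ and $\sigma_{i+1}=\sigma(t)$. Then (a)–(d) hold for $i+1$.

*The contradiction.* In $I_R$, the victim has latency at least $Rw$. The congestion is at most $2w\le N$, and the dilation is $D\le w$. The overhead is therefore at least $R/3$, contrary to the hypothesis. ∎

*Proof of Theorem 1.3, part 1.* Suppose the overhead is less than $R/3$. Starting from $W_{s+1}=[0,H)$, apply Lemma 5.6 for $\ell=s,\dots,1$. This gives nested intervals $W_{s+1}\supseteq W_s\supseteq\dots\supseteq W_1$, where $W_\ell$ has length $w_\ell$.

For $t\in W_1$ and $j=v$, all $s$ inclusions in (4) are strict. So $S_s(v,t)$ has at least $s+1$ elements, although there are only $s$ states. Hence the overhead is at least $R/3\ge N^{1/s}/18$. ∎

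## 6 Upper Bounds

### 6.1 A Stateless Algorithm

*Proof of the upper bound in Theorem 1.2.* Call a job *short* if its sequence has length at most $\sqrt N$, and *long* otherwise.

In even steps, each machine works on a short job if it has one. A short job then spends at most $2C$ steps at each position, so its latency is at most $2C\sqrt N$.

Group the odd steps into periods of $N+2\Lambda N$ odd steps. Each period has two phases.

1. For $N$ odd steps, each machine works on a long job at position 0 if it has one.
2. For $2\Lambda N$ odd steps, the machines run $A_0$ on the long jobs at positive positions, with its clock restarted. Here $A_0$ is given by Theorem 2.1 for the domain of long sequences with their first machine removed.

By induction over periods, all jobs that take part in a second phase are at position 1 when it begins, and all are complete when it ends. A long job released before a period begins has left position 0 by the end of its first phase, since $C\le N$.

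A long job therefore has latency $O(\Lambda N)$. Its presence implies $D>\sqrt N$, so this is $O(\Lambda\sqrt N\cdot D)$. ∎

### 6.2 A Greedy-Enabled Algorithm

*Proof of Theorem 1.3, part 2.* For $h=1$, any work-conserving stateless rule has latency at most $CD\le N(C+D)$. So let $h\ge2$ and $N\ge2$. We may assume $h\le\lceil\log 2N\rceil$, since a larger $h$ improves the claimed bound by only a constant factor. Put
$$g=\lceil(2N)^{1/h}\rceil,\qquad B_i=\Lambda g^{i+1}\quad(1\le i<h).$$

The states are 0 and the pairs $(i,\beta)$ with $1\le i<h$ and $\beta\in\{0,1\}$. We call $i$ the **level**, and give state 0 level 0. Time is divided into rounds of $h$ steps. In round $r$, each machine does the following.

- **Step 0.** Work on the job with the smallest identifier, if there is one. If $B_1$ divides $r$, let $i$ be the largest index such that $B_i$ divides $r$, and give state $(i,0)$ to every job of level at most $i$.
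- **Step $i$, for $1\le i<h$.** Perform step number $r\bmod B_i$ of $A_1$ on the jobs of level $i$, using $\beta$ as their bit.

If $C+D<g$, step 0 alone ensures latency at most $hCD\le hg(C+D)$.

Otherwise, let $i$ be the smallest index with $B_i\ge\Lambda(C+D)$. It exists because $B_{h-1}\ge2\Lambda N$. Moreover $B_i\le g\Lambda(C+D)$. For $i>1$ this follows from minimality, and for $i=1$ it follows from $C+D\ge g$.

Fix a job. Let $r$ be the first round divisible by $B_i$ that begins at or after its release. Before round $r$ its level is less than $i$. If it is still present, it receives state $(i',0)$ in round $r$, for some $i'\ge i$.

After that step, all jobs of level $i'$ have bit 0. No job enters or leaves this level before round $r+B_{i'}$, except by completing. So these jobs undergo a run of $A_1$ from its step 0. Their earlier progress, and all moves not made by this run, count as pushes. By Theorem 2.1 they complete within $\Lambda(C+D)\le B_i$ rounds.

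The latency is therefore at most $2hB_i\le2hg\Lambda(C+D)=\tilde O(N^{1/h})\cdot(C+D)$. ∎

**Note: continuous traffic.** For $h=\lceil\log2N\rceil$ we have $g=2$, and the algorithm needs only a bound on congestion within time windows. Suppose $D\le K\le N$, and that the jobs released in any $4h\Lambda K$ consecutive steps have congestion at most $K$. Take the smallest $i$ with $B_i\ge2\Lambda K$, so that $B_i\le4\Lambda K$.

By induction, the jobs present when a round divisible by $B_i$ begins were all released within the last $hB_i$ steps. They move to one level together and complete within $B_i$ rounds. Every latency is thus at most $8h\Lambda K=\tilde O(K)$.

*Proof of Corollary 1.4.* For the upper bound, take $N=n$ and $h=\lceil\log2n\rceil$.

For the lower bound, consider $s$ states and put $N=\lfloor n^{1/(16s)}\rfloor$. If $N<6^s$, then $s^2=\Omega(\log n)$. Otherwise take the domain of Theorem 1.3 and add unused machines until there are $n$. The overhead is then $\Omega(n^{1/(16s^2)})$, which is polylogarithmic only if $s^2=\Omega(\log n/\log\log n)$. In both cases $\log s\ge(\frac12-o(1))\log\log n$. ∎

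## Appendix A: Deferred Proofs

The first proposition is a periodic form of the random delays of [10], expressed with the virtual times of [8].

**Proposition A.1.** *There is a stateless greedy-enabled algorithm with shared randomness with the following property. Fix, independently of the random bits, a job set with $C\le N$ whose sequences repeat no machine. With high probability, for all release times and all pushes, every job has latency $O((C+D)\log^2n)$.*

*Proof.* Interleave one procedure for each power of two $L$ with $2\le L\le2N$. Procedure $L$ groups its steps into frames of $l=\Theta(\log n)$ steps and gives each job $j$ an independent uniform offset $\delta(j)\in\mathbb Z_L$. A job at position $i$ is *due* in frame $T$ if $\delta(j)+i\equiv T\pmod L$. Each machine works on a due job whenever it has one.

Consider the smallest $L\ge C$, and regard moves made by the other procedures as pushes. For a given machine and residue of $T$, the number of jobs that can be due is a sum of independent indicators with mean at most 1. By a Chernoff bound and a union bound, all these numbers are at most $l$ with high probability.

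Let $T_0$ be the first frame that begins after the release of $j$ and satisfies $T_0\equiv\delta(j)\pmod L$. We claim that $j$ has position at least $i$ when frame $T_0+i$ begins. This follows by induction: if its position is exactly $i$, then it is due, and it moves during that frame.

So $j$ completes within $L+D+1$ frames of its release. Each frame takes $O(\log^2n)$ real steps. ∎

The second proposition uses the familiar fact that timing can carry information. It shows that machine memory cannot be allowed in Theorem 1.2. It also shows that pushes cannot be dropped from Theorem 1.3 while machines keep their memory.

**Proposition A.2.** *If machines have memory and there are no pushes, every polynomial domain has a deterministic local algorithm with no job states and overhead $\mathrm{poly}(\log n)$.*

*Proof.* Take the algorithm of Section 6.2 with $s=O(\log n)$ states. Simulate its step $u$ by the real steps $su,\dots,su+s-1$. Each machine decides from its queue in step $su$ and keeps the simulated states of its jobs in memory.

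To forward a job whose new state is $\sigma$, the machine works on it in step $su+\sigma$. The next machine recovers $\sigma$ from the arrival time. A newly released job joins the next simulated step in state 0. A simulated latency of $\lambda$ becomes a real latency of at most $s(\lambda+1)$. ∎
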